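\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem*{theorem*}{Theorem}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbf{E}}}
\renewcommand{\Pr}{\operatorname{\mathbf{Pr}}}
\newcommand{\surf}{\mathsf{surf}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\NS}{\mathsf{NS}}

\title{How many directions does it take to test a linear junta?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function $f:\R^n\to\{-1,1\}$ is a \emph{linear $k$-junta} if it factors through an orthogonal projection of rank at most $k$. De, Mossel and Neeman proved that $\poly(k,s,1/\eps)$ non-adaptive queries suffice to tell a linear $k$-junta of Gaussian surface area at most $s$ from a function that is $\eps$-far from all linear $k$-juntas of surface area at most $(1+\eps)s$.

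We give a short, self-contained proof of this theorem. Our tester draws just $k+1$ random directions and looks for a combination of them along which a smoothed copy of $f$ is flat. The derivative in a random direction is a Gaussian vector, so the analysis of this test comes down to a one-line small-ball estimate. The two-query finite difference used for the test also measures surface area, so no surface area tester has to be imported.
\end{abstract}

\section{Introduction}

A property tester reads a function at a few points and must decide whether the function has a given property or is far from having it. A basic theorem in the area, due to Fischer, Kindler, Ron, Safra and Samorodnitsky~\cite{FKRSS}, says that dependence on at most $k$ coordinates of the Boolean cube can be tested with a number of queries that is independent of the dimension.

De, Mossel and Neeman~\cite{DMN19} found a basis-free analogue. For a subspace $V\subseteq\R^n$ with orthogonal projection $\Pi_V$, call $f$ a \emph{$V$-junta} if $f(x)=f(\Pi_Vx)$ for all $x$. Call it a \emph{linear $k$-junta} if it is a $V$-junta for some $V$ of dimension at most $k$. An intersection of $k$ halfspaces is an example. Two Boolean functions are \emph{$\eps$-far} if $\dist(f,g)=\Pr[f(x)\ne g(x)]$ is at least $\eps$, where $x$ is a standard Gaussian vector. Linear juntas cannot be tested without some regularity, and the main result of~\cite{DMN19} is that a bound on Gaussian surface area (Definition~\ref{def:surf}) is enough.

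\begin{theorem*}[De, Mossel and Neeman]
With $\poly(k,s,1/\eps)$ non-adaptive queries to $f:\R^n\to\{-1,1\}$, one can decide with probability $0.9$ which of the following holds, given that one of them does:
\begin{enumerate}
\item $f$ is a linear $k$-junta of surface area at most $s$;
\item every linear $k$-junta of surface area at most $(1+\eps)s$ is $\eps$-far from $f$.
\end{enumerate}
\end{theorem*}

Their proof has three stages. First, Neeman's surface area tester~\cite{Nee14} certifies that $f$ is near a function of small surface area. Second, a rank test on the gradients of a smoothing of $f$, at many random points, certifies that $f$ is near a linear junta. That test is analyzed by showing that gradients escape any given subspace, and then following the top eigenspaces of a growing matrix along a sequence of stopping times. Third, the two approximations of $f$ are merged into one, using smooth approximation of sets of finite perimeter.

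Yet $k+1$ vectors are enough to witness that a dimension exceeds $k$. This suggests a more direct route.

\begin{question}
Can linear $k$-juntas be recognized from derivatives in only $k+1$ random directions?
\end{question}

We show that they can, and Section~\ref{sec:alg} proves the whole theorem this way. A small-ball estimate replaces the analysis of the second stage, Jensen's inequality replaces the appeal to~\cite{Nee14}, and only one Boolean approximation of $f$ is ever built. Beyond basic analysis and probability, the one result we quote is the Hermite expansion (Fact~\ref{fact:hermite}). We have not tried to optimize the polynomial, and we do not revisit the learning algorithm or the lower bound of~\cite{DMN19}.

\subsection{Related Work}

\paragraph{Testing linear juntas.}
The closest work is~\cite{DMN19}, which contains the only earlier proof of the polynomial bound that we know. A sequel~\cite{DMN21} gives a tolerant tester with no loss in surface area; it uses matrix concentration and a net of juntas, and makes $k^{\poly(s/\eps)}$ queries. We keep three ideas from~\cite{DMN19}: smoothing $f$ with Gaussian noise, reading derivatives off the first Hermite level, and producing a junta by averaging, a Poincar\'e inequality and thresholding. Lemmas~\ref{lem:diff} and~\ref{lem:round} are our versions of these steps, and are proved in full.

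\paragraph{Testing surface area.}
Kothari, Nayyeri, O'Donnell and Wu~\cite{KNOW} tested surface area through noise sensitivity, and rounded a smoothed function at a random threshold, as we do. Their analysis loses a factor $4/\pi$. Neeman~\cite{Nee14} reduced this to $1+\eps$, using the sharp gradient inequality of Bakry and Ledoux~\cite{BL96} and a threshold distribution built from the Gaussian isoperimetric profile. We instead measure noise sensitivity at a scale much finer than that of the smoothing. Smoothing a difference quotient and applying Jensen's inequality is a standard device in the theory of Sobolev spaces; see~\cite{Bre02}.

\paragraph{Ridge functions and random matrices.}
The matrix $\E[\nabla h\,\nabla h^T]$ and its link to Poincar\'e inequalities underlie the method of active subspaces~\cite{CDW14,ZCPM}. Finite differences in random directions have been used to recover the relevant subspace of a smooth function~\cite{FSV12,CEW15}, at a cost that depends on $n$. Deciding rank from a small random sketch is a known technique for matrices~\cite{CW09}. So is bounding a least singular value by the distance from each column to the span of the others~\cite{RV08}.

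\subsection{Techniques}

Let $h$ be $f$ smoothed by Gaussian noise. The quantity $\partial_zh(x)=\langle\nabla h(x),z\rangle$ depends on a point $x$ and a direction $z$. The tester of~\cite{DMN19} draws points and asks whether the vectors $\nabla h(x_i)\in\R^n$ nearly lie in $k$ dimensions. Little is known about the law of these vectors, and most of them may be tiny. This is what makes the analysis delicate.

We exchange the two roles. We draw $k+1$ Gaussian directions and ask whether the functions $\partial_{z_i}h\in L_2$ are nearly linearly dependent. For a linear $k$-junta they are exactly dependent. In general, since $z\mapsto\partial_zh$ is linear, they are independent \emph{Gaussian} vectors, whatever $f$ may be. If $\nabla h$ is not concentrated near a $k$-dimensional subspace, each of them is therefore unlikely to fall near the span of the other $k$.

To reach $\partial_zh$ we use a difference $\Delta$ of two values of $f$, whose average is close to $\partial_zh(x)$. The two query points are correlated standard Gaussians, so $\E|\Delta|$ is a rescaled noise sensitivity. Hence, with $c=\sqrt{2/\pi}$,
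\[
c\E|\nabla h|-(\text{small error})\ \le\ \E|\Delta|\ \le\ 2c\cdot\surf(f),
\]
by Jensen's inequality on the left and Ledoux's inequality on the right. A random level set of $h$ has expected surface area at most $\frac12\E|\nabla h|$, so the constants cancel exactly. This is where the factor $1+\eps$ comes from.

\section{Preliminaries}

All functions are Borel measurable, and $\gamma$ is the standard Gaussian measure on $\R^n$. When they are random, $x,y,z,w$ and their indexed versions are independent with law $\gamma$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of $L_2(\gamma)$, and $\|\cdot\|_F$ for the Frobenius norm. Throughout, $c=\sqrt{2/\pi}\in(0.75,0.8)$, so that $\E|\langle v,z\rangle|=c|v|$ for every $v\in\R^n$.

\begin{fact}[Hermite expansion; see {\cite[Chapter 11]{OD14}}]\label{fact:hermite}
Each $F\in L_2(\gamma)$ is an orthogonal sum $\sum_{q\ge0}F_q$, where $F_1(z)=\langle\E_y[yF(y)],z\rangle$ and, for every $\rho\in(-1,1)$,
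\[
\E_w F\big(\rho z+\sqrt{1-\rho^2}\,w\big)=\sum_{q\ge0}\rho^qF_q(z)\qquad\text{in }L_2(\gamma).
\]
\end{fact}

\subsection{Derivatives of smoothed functions}

Given $f:\R^n\to\{-1,1\}$ and an angle $\phi\in(0,\pi/2)$, define $h:\R^n\to[-1,1]$ by the first formula below. Differentiating the Gaussian density shows that $h$ is $C^1$ and gives the second:
\begin{equation}\label{eq:h}
h(x)=\E_y f(x\cos\phi+y\sin\phi),\qquad
\nabla h(x)=\cot\phi\cdot\E_y\big[y\,f(x\cos\phi+y\sin\phi)\big].
\end{equation}
In particular $\nabla h$ is bounded. If $f$ is a $V$-junta, so is $h$.

\subsection{Inequalities for noise sensitivity and surface area}

\begin{definition}\label{def:surf}
For $f:\R^n\to\{-1,1\}$, let $A=f^{-1}(1)$ and $A_b=\{x:d(x,A)\le b\}$, where $d$ is Euclidean distance. The \emph{surface area} of $f$ and its \emph{noise sensitivity} at angle $\alpha$ are
\[
\surf(f)=\liminf_{b\downarrow0}\frac{\gamma(A_b\setminus A)}{b},\qquad
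\NS_f(\alpha)=\Pr\big[f(x)\ne f(x\cos\alpha+y\sin\alpha)\big].
\]
\end{definition}

The next two lemmas are classical. We include their short proofs.

\begin{lemma}[Pisier~\cite{Pis86}, Ledoux~\cite{Led94}]\label{lem:rot}
Let $\alpha>0$.
\begin{enumerate}
\item If $u:\R^n\to\R$ is Lipschitz, then $\E|u(x)-u(x\cos\alpha+y\sin\alpha)|\le c\alpha\E|\nabla u|$.
\item If $f:\R^n\to\{-1,1\}$, then $\NS_f(\alpha)\le c\alpha\cdot\surf(f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X(t)=x\cos t+y\sin t$. For each $t$, the vectors $X(t)$ and $X'(t)$ are independent with law $\gamma$. So the left side of item 1 is at most $\int_0^\alpha\E|\langle\nabla u(X(t)),X'(t)\rangle|\,dt=c\alpha\E|\nabla u|$.

For item 2, take $u=\max\{0,1-d(\cdot,A)/b\}$. Almost everywhere, both $|u-1_A|$ and $b|\nabla u|$ are at most $1_{A_b\setminus A}$. Item 1 gives $\NS_f(\alpha)\le(c\alpha+2b)\,\gamma(A_b\setminus A)/b$, and we let $b\downarrow0$.
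\end{proof}

\begin{lemma}[Co-area inequality; see~\cite{BH97}]\label{lem:coarea}
Let $u:\R^n\to[-1,1]$ be $C^1$ with bounded gradient. Let $g_\tau$ equal $1$ where $u\ge\tau$ and $-1$ elsewhere. Then $\int_{-1}^1\surf(g_\tau)\,d\tau\le\E|\nabla u|$.
\end{lemma}

\begin{proof}
Put $u_b(x)=\max_{|x'-x|\le b}u(x')$. If $A=\{u\ge\tau\}$, then $A_b\setminus A=\{u<\tau\le u_b\}$. The measure of this set, integrated over $\tau$, is $\E[u_b-u]$. As $b\downarrow0$, the quotient $(u_b-u)/b$ converges boundedly to $|\nabla u|$. Now apply Fatou's lemma.
\end{proof}

\section{Algorithm to test linear $k$-juntas}\label{sec:alg}

Here is the formal version of the theorem from the introduction.

\begin{theorem}\label{thm:main}
Let $k\ge1$, $s\ge0$ and $0<\eps\le1$. Some non-adaptive algorithm makes $O(k^{13}(1+s)^6/\eps^{24})$ queries to $f:\R^n\to\{-1,1\}$ and, with probability at least $0.9$,
\begin{enumerate}
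\item answers \textsf{yes} if $f$ is a linear $k$-junta with $\surf(f)\le s$;
\item answers \textsf{no} if $f$ is $\eps$-far from every linear $k$-junta $g$ with $\surf(g)\le(1+\eps)s$.
\end{enumerate}
\end{theorem}

The range $s<\eps/2$ is trivial. In case 1, Lemma~\ref{lem:rot} gives $\NS_f(\pi/2)\le0.7\eps$. In case 2, $f$ is $\eps$-far from both constants, so $\NS_f(\pi/2)=2\Pr[f=1]\Pr[f=-1]\ge\eps$. Sampling $O(\eps^{-2})$ pairs separates the two. We therefore assume $s\ge\eps/2$, and use the algorithm \textsf{Test-random-directions} of Figure~\ref{fig:alg}.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.94\linewidth}
\small
\underline{\textsf{Inputs}}\quad dimension bound $k$, surface area bound $s$, distance $\eps$.

\medskip
\underline{\textsf{Parameters}}
\[
m=k+1,\qquad \delta=\frac{\eps^2}{8},\qquad r=\frac{\delta}{100\,m^{3/2}},\qquad \phi=\frac{\delta}{s},
\]
\[
\eta=\Big(\frac{\phi\,r}{10\sqrt m}\Big)^{1/2},\qquad \kappa=\eta\tan\phi,\qquad N=\Big\lceil\frac{100\,m^2}{(\kappa r)^4}\Big\rceil.
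\]

\underline{\textsf{Finite difference}}
\[
\Delta(x,z,w)=\frac{f(x^+)-f(x^-)}{2\kappa},\qquad\text{where }\ x^\pm=x\cos\phi+\big(\sqrt{1-\eta^2}\,w\pm\eta z\big)\sin\phi.
\]

\underline{\textsf{Testing algorithm}}
\begin{enumerate}
\item Estimate $p_1=\NS_f(\phi)$ and $p_2=\E|\Delta(x,z,w)|$ by averages $\hat p_1$, $\hat p_2$ of $N$ independent samples each.
\item Draw $z_1,\dots,z_m$, and draw $x_\ell,w_\ell,w'_\ell$ for $1\le\ell\le N$. Form the $m\times m$ matrix
\[
\hat G_{ij}=\frac1N\sum_{\ell=1}^N\Delta(x_\ell,z_i,w_\ell)\,\Delta(x_\ell,z_j,w'_\ell),
\]
and let $\lambda=\min_{|a|=1}a^T\hat Ga$ be the least eigenvalue of its symmetric part.
\item Answer \textsf{yes} exactly when $\hat p_1\le0.9\,\delta$, \ $\hat p_2\le2cs+r$ \ and \ $\lambda\le2r^2$.
\end{enumerate}
\end{minipage}}
\caption{The algorithm \textsf{Test-random-directions}}
\label{fig:alg}
\end{figure}

From now on the parameters have the values in the figure, and $h$ is given by~\eqref{eq:h}. Note that $\phi\le1/4$ and that $r,\eta,\kappa<1$. The analysis consists of three lemmas. The first says that $\Delta$ computes directional derivatives on average.

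\begin{lemma}\label{lem:diff}
Let $D_z(x)=\E_w\Delta(x,z,w)$. Then $\E_z\|D_z-\partial_zh\|^2\le r^2/(100m)$.
\end{lemma}

The second says that $m=k+1$ random directions detect the dimension. It concerns the random variable
\[
\mu=\min_{|a|=1}\Big\|\sum_{i=1}^m a_i\,\partial_{z_i}h\Big\|.
\]

\begin{lemma}\label{lem:dim}
If $f$ is a linear $k$-junta, then $\mu=0$. If instead $\E|\Pi_{V^\perp}\nabla h|^2\ge\delta^2$ for every subspace $V$ of dimension at most $k$, then $\Pr[\mu\le3r]\le0.06$.
\end{lemma}

The third turns $h$ into a Boolean junta. Its hypotheses correspond to the three comparisons in Step 3.

\begin{lemma}\label{lem:round}
Let $V$ be a subspace, and suppose that
\[
\E|f-h|\le2\delta,\qquad \E|\nabla h|\le(2+\eps)s,\qquad \E|\Pi_{V^\perp}\nabla h|^2\le\delta^2.
\]
Then some $V$-junta $g:\R^n\to\{-1,1\}$ has $\dist(f,g)<\eps$ and $\surf(g)\le(1+\eps)s$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
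The algorithm makes $4(m+1)N$ queries, all chosen in advance. Since $\kappa\ge\eta\phi$, we have $N=O(m^3/(\phi r)^6)=O(k^{12}s^6/\eps^{24})$.

Given $z_1,\dots,z_m$, the entry $\hat G_{ij}$ is an average of $N$ independent terms, each bounded by $\kappa^{-2}$ and with mean $G_{ij}=\E_x[D_{z_i}(x)D_{z_j}(x)]$. Hence $\E\|\hat G-G\|_F^2\le m^2/(N\kappa^4)\le r^4/100$. Likewise $\hat p_1$ and $\hat p_2$ have variance at most $1/(N\kappa^2)\le r^2/100$. By these bounds, Lemma~\ref{lem:diff} and Markov's inequality, each of the inequalities
\[
|\hat p_1-p_1|\le r,\qquad|\hat p_2-p_2|\le r,\qquad\|\hat G-G\|_F\le r^2,\qquad\sum_{i=1}^m\|D_{z_i}-\partial_{z_i}h\|^2\le r^2
\]
fails with probability at most $0.01$. Call a run \emph{good} if all four hold. In a good run, for every unit vector $a$, the number $a^T\hat Ga$ is within $r^2$ of $a^TGa=\|\sum_ia_iD_{z_i}\|^2$. Also, by Cauchy--Schwarz, $\sum_ia_iD_{z_i}$ is within $r$ of $\sum_ia_i\partial_{z_i}h$ in norm. So in a good run
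\begin{equation}\label{eq:chain}
\mu=0\quad\Longrightarrow\quad\lambda\le2r^2\quad\Longrightarrow\quad\mu\le\sqrt3\,r+r\le3r.
\end{equation}

\emph{Completeness.} Let $f$ be as in case 1. Lemma~\ref{lem:rot} gives $p_1\le c\phi s\le0.8\,\delta$. Define $\theta\in(0,\phi)$ by $\sin\theta=\eta\sin\phi$, and note that $\theta\le\tan\theta\le\kappa$. The points $x^\pm$ are standard Gaussians with correlation $1-2\eta^2\sin^2\phi=\cos2\theta$. So, by Lemma~\ref{lem:rot} again,
\[
p_2=\NS_f(2\theta)/\kappa\le2cs.
\]
Finally $\mu=0$ by Lemma~\ref{lem:dim}. By~\eqref{eq:chain}, every good run answers \textsf{yes}.

\emph{Soundness.} Let $f$ be as in case 2. If $p_1>\delta$ or $p_2>2cs+2r$, every good run answers \textsf{no}, so suppose neither holds. Since $f$ is Boolean, $\E|f-h|=\E[1-fh]=2p_1\le2\delta$. By Lemma~\ref{lem:diff} and Jensen's inequality,
\[
c\E|\nabla h|=\E|\partial_zh(x)|\le\E|D_z(x)|+r\le p_2+r\le2cs+3r.
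\]
As $3r/c\le\delta\le\eps s$, this gives $\E|\nabla h|\le(2+\eps)s$. The first two hypotheses of Lemma~\ref{lem:round} thus hold. Since we are in case 2, the third must fail for every $V$ of dimension at most $k$. Lemma~\ref{lem:dim} now gives $\Pr[\mu\le3r]\le0.06$. By~\eqref{eq:chain}, the answer is \textsf{yes} with probability at most $0.04+0.06=0.1$.
\end{proof}

It remains to prove the three lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:diff}]
Fix $x$ and put $F(y)=f(x\cos\phi+y\sin\phi)$. By~\eqref{eq:h}, $\eta F_1(z)=\kappa\,\partial_zh(x)$. Fact~\ref{fact:hermite} with $\rho=\pm\eta$ gives
\[
D_z(x)=\frac1\kappa\sum_{q\text{ odd}}\eta^qF_q(z)=\partial_zh(x)+\frac1\kappa\sum_{q\ge3\text{ odd}}\eta^qF_q(z).
\]
Since $\|F\|=1$, the last term has mean square at most $\eta^6/\kappa^2\le\eta^4/\phi^2=r^2/(100m)$. Now average over $x$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dim}]
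Suppose $f$ is a $V$-junta with $\dim V\le k$. The $k+1$ vectors $\Pi_Vz_i$ are linearly dependent, so $\sum_ia_iz_i\perp V$ for some unit vector $a$. The derivative of $h$ in this direction vanishes, and $\mu=0$.

For the second claim, let $\Sigma=\E[\nabla h\,\nabla h^T]$ and $v_i=\Sigma^{1/2}z_i$. The $v_i$ are independent Gaussian vectors with covariance $\Sigma$, and $\|\sum_ia_i\partial_{z_i}h\|=|\sum_ia_iv_i|$. Every unit vector $a$ has a coordinate with $|a_i|\ge1/\sqrt m$. So if $\mu\le3r$, some $v_i$ lies within $b=3r\sqrt m$ of the span of the other $k$ vectors.

Fix $i$, condition on the other $k$ vectors, and let $V$ be their span. Then $\xi=\Pi_{V^\perp}v_i$ is a centered Gaussian vector. The eigenvalues $\sigma_j\ge0$ of its covariance satisfy
\[
\sum_j\sigma_j=\operatorname{tr}(\Pi_{V^\perp}\Sigma\,\Pi_{V^\perp})=\E|\Pi_{V^\perp}\nabla h|^2\ge\delta^2.
\]
Using $\prod_j(1+t_j)\ge\sum_jt_j$ for $t_j\ge0$, we obtain
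\[
\Pr[|\xi|\le b]\le\sqrt e\,\E e^{-|\xi|^2/(2b^2)}=\sqrt e\,\prod_j\Big(1+\frac{\sigma_j}{b^2}\Big)^{-1/2}\le\frac{2b}{\delta}.
\]
A union bound over $i$ gives $\Pr[\mu\le3r]\le6m^{3/2}r/\delta=0.06$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $u(x)=\E_yh(\Pi_Vx+\Pi_{V^\perp}y)$. This is a $C^1$ $V$-junta with values in $[-1,1]$ and bounded gradient, and $\E|\nabla u|\le\E|\nabla h|$ by Jensen's inequality. For each fixed $\Pi_Vx$, apply item 1 of Lemma~\ref{lem:rot} in the space $V^\perp$, with $\alpha=\pi/2$. This gives
\[
\E|h-u|\le\E\big|h(x)-h(\Pi_Vx+\Pi_{V^\perp}y)\big|\le\frac{c\pi}{2}\E|\Pi_{V^\perp}\nabla h|<2\delta,
\]
and so $\E|f-u|<4\delta=\eps^2/2$.

Let $\tau$ be uniform in $[-1,1]$, and let $g_\tau$ be the $V$-junta obtained from $u$ as in Lemma~\ref{lem:coarea}. That lemma gives $\E_\tau\surf(g_\tau)\le(1+\eps/2)s$. For every $x$ we have $\Pr_\tau[g_\tau(x)\ne f(x)]=|f(x)-u(x)|/2$, so $\E_\tau\dist(f,g_\tau)<\eps^2/4$. Since $\eps\le1$,
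\[
\E_\tau\left[\frac{\dist(f,g_\tau)}{\eps}+\frac{\surf(g_\tau)}{(1+\eps)s}\right]<\frac\eps4+\frac{1+\eps/2}{1+\eps}\le1.
\]
Hence for some $\tau$ both terms in the bracket are less than $1$, and we take $g=g_\tau$.
\end{proof}

\end{document}
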